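\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{The Energy Behind Delayed Normalization in Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected alternating minimization (PAM) solves total variation blind deconvolution by fitting the blur first and normalizing it afterwards. Perrone and Favaro showed that this delay recovers a three-pixel blur from a one-dimensional step, and that PAM does not minimize the energy it was derived from. We identify the energy that it does minimize, for circular convolution and exactly solved subproblems, with positivity kept inside the blur step. It is the logarithm of the total variation plus a log-determinant of the blur, with frequencies weighted by the power spectrum of the data. In any dimension, an iteration that starts from an invertible blur and yields a nonconstant image is exactly a preconditioned subgradient step on the energy of the re-blurred estimate. For inputs without spectral zeros, an invertible start, and a small, slowly vanishing regularization parameter, every limit point is stationary for the energy of the input. With a whitened data term this energy is the negative log marginal likelihood of the noise-free model, so the delay performs a marginalization. With unfiltered noise-free data and anisotropic total variation, its global minimizers recover every nonnegative blur in a given window exactly, up to a shift. This holds for two-dimensional images with large features, some staircase edges and separated opposite edges. For these images PAM converges to an invertible true blur from nearby starts. We do not prove that it reaches the true blur from the no-blur start.
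\end{abstract}

\bigskip

A blurry photograph can be explained by a sharp image and a wide blur, or by the photograph itself and no blur. Joint estimation of image and blur with a total variation prior prefers the second explanation \cite{Levin,Benichoux}. Levin et al.\ \cite{Levin} therefore advised integrating the image out and estimating the blur alone. Yet the alternating algorithm of Chan and Wong \cite{Chan}, which contains no such integral, does remove blur.

Perrone and Favaro \cite{PF,PFconf} traced this to one operation: the blur is fitted with its sum left free, and is rescaled to unit sum only afterwards. They called the scheme projected alternating minimization (PAM). They proved that it recovers a three-pixel blur from a one-dimensional step, and observed that its iterates can climb the energy it was derived from. They closed by suggesting that a study of PAM could lead to a better formulation of the problem.

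This paper finds the formulation that PAM contains. Let $f$ be the input, $J$ the total variation, and $k^{-1}*f$ the exact deconvolution of $f$ by a blur $k$. The energy is
\begin{equation}\label{eq:intro}
\Phi_f(k)=\log J(k^{-1}*f)+\sum_\omega w_f(\omega)\log|\hat k(\omega)|,
\qquad w_f(\omega)=\frac{|\hat f(\omega)|^2}{\sum_{\omega'}|\hat f(\omega')|^2}.
\end{equation}
The first term is the usual cost and favors the no-blur solution. The second term rewards blur. It is never written in the algorithm, and arises entirely from the delayed normalization.

Firstly, we show that a PAM iteration from an invertible blur is exactly a subgradient step on $\Phi_g$, where $g$ is the re-blurred image estimate, provided that $g$ is not constant. Secondly, if $f$ has no spectral zeros and the regularization is small and vanishes slowly, then from an invertible start all limit points are stationary for $\Phi_f$. Whitening the data term makes the weights uniform, and $\Phi_f$ then becomes the negative log marginal likelihood of the noise-free model. Thus the integral recommended by Levin et al.\ is present in the alternating algorithm after all. Thirdly, the global minimizers of \eqref{eq:intro} recover an arbitrary two-dimensional blur exactly from a noise-free cartoon image with large features, some staircase edges and separated opposite edges. Here $J$ is the anisotropic total variation. There are such images and blurs for which the marginal likelihood fails.

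Throughout, convolution is circular and the subproblems are solved exactly. We keep positivity inside the blur step, so that only the normalization is delayed. This agrees with the algorithm of \cite{PF} whenever its least-squares blur is nonnegative.

\section{Blur Model and Priors}

The input is modeled as $f=k_0*u_0$, possibly with added noise, where $u_0$ is the sharp image and $k_0$ is the blur. Let $\C$ be the cone of nonnegative kernels supported in a given window $W$, and let $\Delta=\{k\in\C:\|k\|_1=1\}$. The joint maximum a posteriori problem (MAP$_{u,k}$) is
\begin{equation}\label{eq:map}
\min_{u,\;k\in\Delta}\ \tfrac12\|k*u-f\|^2+\lambda J(u),
\end{equation}
where $J$ is the isotropic or anisotropic total variation. For $k\in\Delta$ we have $J(k*u)\le J(u)$. Replacing $(k,u)$ by $(\delta,k*u)$, with $\delta$ the Dirac kernel, therefore never raises the cost. The marginal approach (MAP$_k$) maximizes instead the likelihood $p(f|k)=\int p(f|u,k)p(u)\,du$.

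\section{Prior Work}

The preference of \eqref{eq:map} for the no-blur solution is analyzed in \cite{Levin,Benichoux,PF}. Variational Bayesian methods \cite{Fergus,Levin} avoid it by approximating MAP$_k$. Wipf and Zhang \cite{Wipf} rewrote these methods as joint minimization with a penalty that couples the image to $\|k\|_2$.

The closest work to ours, besides \cite{PF}, changes the normalization of the blur. Jin, Roth and Favaro \cite{Jin} fix $\|k\|_2$ in place of $\|k\|_1$, which amounts to multiplying the total variation by $\|k\|_2$. Zhang et al.\ \cite{Zhang} and Kuo et al.\ \cite{Kuo} study the same spherical constraint for sparse spike trains. Their guarantees require shifts of the kernel to be weakly correlated. The energy of PAM with an exact blur step is different, since its normalization depends on the data. Our recovery theorem requires nothing of the blur beyond $k_0\in\Delta$.

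Several ingredients of \eqref{eq:intro} are classical. Scale-invariant ratios appear in minimum entropy deconvolution \cite{Donoho} and in the normalized sparsity measure of \cite{Krishnan}. The unweighted log-determinant is the Jacobian term of likelihood-based blind deconvolution \cite{Bell}, and preconditioned descent on that likelihood is the natural gradient method \cite{Amari}. Recently Dworaczyk and Espa\~nol \cite{Dworaczyk} added a log-determinant penalty to a parametric blur model with a quadratic image prior, and showed that it can exclude the no-blur minimum. In these works the correction is put in by design. To our knowledge, it has not been shown before that delayed normalization produces such a term, or that the spectrally weighted version gives exact recovery.

\section{Problem Formulation}

\subsection{Convolution Model and Notation}

Images are real functions on the periodic grid $G=(\mathbf Z/N\mathbf Z)^d$, which has $n=N^d$ pixels. The window $W$ is a proper subset of $G$ that contains $0$. We write $\hat v(\omega)=\sum_xv(x)e^{-i\omega\cdot x}$ and $\tau_zv=v(\cdot-z)$. A kernel $k$ is \emph{invertible} if $\hat k$ vanishes at no frequency of the grid. Its convolution inverse is $k^{-1}$.

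To include filtered data terms, we use the norm
\[
\|v\|^2=\frac1n\sum_\omega\rho(\omega)|\hat v(\omega)|^2
\]
and its inner product $\ip\cdot\cdot$. Here $\rho$ is even, $\rho(\omega)>0$ for $\omega\ne0$, and $\rho(0)\ge0$. The unfiltered model is $\rho\equiv1$. If $\rho(0)=0$, images are taken modulo constants.

The prior $J$ is a shift-invariant seminorm that vanishes exactly on constants. Its subdifferential $\partial J(u)$ consists of the linear functionals $\varphi\le J$ with $\varphi(u)=J(u)$. For any kernel $k$, normalized or not, we put
\[
E_\lambda(k)=\min_u\ \tfrac12\|k*u-f\|^2+\lambda J(u).
\]

\subsection{The Energy}

For a nonconstant image $g$ define
\begin{equation}\label{eq:L}
w_g(\omega)=\frac{\rho(\omega)|\hat g(\omega)|^2}{n\|g\|^2},\qquad
L_g(k)=\sum_{\omega:\,w_g(\omega)>0}w_g(\omega)\log|\hat k(\omega)|.
\end{equation}
The weights sum to one. For any factorization $k*u=g$ let
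\begin{equation}\label{eq:Phi}
\Phi_g(k,u)=\log J(u)+L_g(k).
\end{equation}
This is finite even when $k$ is not invertible, because $\hat k\neq0$ wherever $w_g>0$. For invertible $k$ we write $\Phi_g(k)=\Phi_g(k,k^{-1}*g)$. The energy is invariant to scale: $\Phi_g(hk)=\Phi_g(k)$ for $h>0$.

Let $k$ be invertible and $u=k^{-1}*g$. In a direction $\xi\in\R^W$, the derivative of $k^{-1}*g$ is $-k^{-1}*\xi*u$. The derivative of $L_g$ is $\sum w_g\operatorname{Re}(\hat\xi/\hat k)=\ip{g}{\xi*u}/\|g\|^2$. By the chain rule, the \emph{subgradients} of $\Phi_g$ at $k$ are the linear functionals
\begin{equation}\label{eq:sub}
\sigma(\xi)=\frac{\ip{g}{\xi*u}}{\|g\|^2}-\frac{\varphi(k^{-1}*\xi*u)}{J(u)},\qquad\varphi\in\partial J(u).
\end{equation}
They all satisfy $\sigma(k)=0$. We call $k\in\Delta$ \emph{stationary} if some subgradient is nonnegative on $\C$. This is the usual first-order condition for minimizing $\Phi_g$ over $\Delta$.

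\section{Analysis of Projected Alternating Minimization}

Section~\ref{sec:pam} states the algorithm. Section~\ref{sec:step} gives an exact description of one iteration, and Section~\ref{sec:conv} derives convergence from it. Section~\ref{sec:filt} shows that a suitable filter turns PAM into a method for MAP$_k$. Section~\ref{sec:min} returns to unfiltered data and determines the global minimizers. Section~\ref{sec:dis} compares PAM with its neighbors.

\subsection{The PAM Algorithm}\label{sec:pam}

Given $k\in\Delta$ and $\lambda>0$, one iteration computes
\begin{align}
u&\in\arg\min_v\ \tfrac12\|k*v-f\|^2+\lambda J(v),\label{eq:ustep}\\
\kappa&\in\arg\min_{\xi\in\C}\ \tfrac12\|\xi*u-f\|^2,\label{eq:kstep}\\
k^+&=\kappa/\|\kappa\|_1.\label{eq:norm}
\end{align}
Plain alternating minimization (AM) solves \eqref{eq:kstep} over $\Delta$ instead. The algorithm of \cite{PF} solves \eqref{eq:kstep} over $\R^W$ and sets negative entries to zero before \eqref{eq:norm}. We call this the \emph{clipped} version.

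\subsection{Analysis of One Iteration}\label{sec:step}

\begin{theorem}\label{the:step}
Let $f$ be any image, let $\lambda>0$, and let $k\in\Delta$ be invertible. Suppose that the solution $u$ of \eqref{eq:ustep} is not constant. Put $g=k*u$ and $c=\ip fg/\|g\|^2$. Then $c>1$, and there is a subgradient $\sigma$ of $\Phi_g$ at $k$ with the following properties.
\begin{enumerate}
\item[(a)] A kernel $\kappa$ solves \eqref{eq:kstep} if and only if $k'=\kappa/c$ solves
\begin{equation}\label{eq:natural}
\min_{k'\in\C}\ \sigma(k'-k)+\frac{c}{2\lambda J(u)}\,\|(k'-k)*u\|^2.
\end{equation}
\item[(b)] Let $k'$ solve \eqref{eq:natural} and put $e=(k'-k)*u$. Then $\|e\|\le\|f-g\|$. If $3\|g\|^2\ge\|f\|^2$, then also
\begin{equation}\label{eq:descent}
\log E_\lambda(k')+L_g(k')\le\log E_\lambda(k)+L_g(k)-\Big(\frac1{\|f\|^2-\|g\|^2}-\frac1{2\|g\|^2}\Big)\|e\|^2.
\end{equation}
\item[(c)] A positive multiple of $k$ solves \eqref{eq:kstep} if and only if $\sigma\ge0$ on $\C$. In particular, if $k^+=k$, then $k$ is stationary for $\Phi_g$.
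\end{enumerate}
Parts (a) and (b) also hold with $\R^W$ in place of $\C$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:step}.
\end{IEEEproof}

Problem \eqref{eq:natural} is a projected subgradient step on $\Phi_g$ in the metric $\xi\mapsto\|\xi*u\|$, with step size $\lambda J(u)/c$. The normalization \eqref{eq:norm} then leaves $\Phi_g$ unchanged. No approximation is involved, and $\lambda$ need not be small.

The mechanism is simple. The total variation shrinks the image, so the free blur step multiplies $k$ by a factor $c>1$. Normalization discards this factor, and with it the part $(c-1)g$ of the residual. The pairing of the discarded part with $\xi*u$ is a multiple of the derivative of $L_g$.

\subsection{Convergence of the PAM Algorithm}\label{sec:conv}

The image $g$ changes between iterations, so \eqref{eq:descent} does not by itself give a Lyapunov function. However, $g$ approaches $f$ when $\lambda$ is decreased. We consider schedules such that
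\begin{equation}\label{eq:sched}
\lambda_0\ge\lambda_1\ge\dots>0,\qquad\sum_t\lambda_t=\infty,\qquad\sum_t\lambda_t^3<\infty,
\end{equation}
for example $\lambda_t=\lambda_0/\sqrt{1+t}$.

\begin{theorem}\label{the:conv}
Suppose that $\hat f(\omega)\ne0$ for all $\omega\ne0$. Let $k^0,k^1,\dots$ be generated by PAM with a schedule \eqref{eq:sched}. Then one of the following holds.
\begin{enumerate}
\item[(i)] The values $\Phi_f(k^t)$ converge, and every limit point of $(k^t)$ is an invertible stationary point of $\Phi_f$.
\item[(ii)] The blurs degenerate: $\min_\omega|\hat k^t(\omega)|\to0$.
\end{enumerate}
For each invertible $k^0$, such as $k^0=\delta$, there is $\epsilon_0>0$ such that (i) holds whenever $\lambda_0+\sum_t\lambda_t^3\le\epsilon_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:conv}.
\end{IEEEproof}

The theorem assumes no model for $f$. Its hypothesis holds almost surely if $f$ contains noise with a density.

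\subsection{Filtered Image Model}\label{sec:filt}

The filter $\rho$ in the data term selects the weights of the log-determinant. One choice makes them uniform. On zero-mean images consider the prior $p_b(u)\propto e^{-bJ(u)}$. Let $p(f|k)$ be the density of the zero-mean part of $f=k*u$, where the unknown scale $b$ is either maximized over or integrated against $db/b$.

\begin{proposition}\label{pro:mapk}
For nonconstant $f$ and invertible $k\in\Delta$, up to a constant independent of $k$,
\begin{equation}\label{eq:mapk}
-\frac{\log p(f|k)}{n-1}=\log J(k^{-1}*f)+\frac1{n-1}\sum_{\omega\ne0}\log|\hat k(\omega)|.
\end{equation}
Suppose that $\hat f(\omega)\ne0$ for $\omega\ne0$, and whiten the data term by taking $\rho(\omega)=|\hat f(\omega)|^{-2}$ and $\rho(0)=0$. Then \eqref{eq:mapk} equals $\Phi_f(k)$. Hence, in case (i) of Theorem~\ref{the:conv}, every limit point of whitened PAM is a stationary point of the noise-free MAP$_k$ problem.
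\end{proposition}
\begin{IEEEproof}
The zero-mean images form a space of dimension $n-1$. By homogeneity, $p_b(u)=Z^{-1}b^{n-1}e^{-bJ(u)}$ with $Z$ independent of $b$. Either way of removing $b$ leaves a constant multiple of $J(u)^{-(n-1)}$. Convolution by $k$ has determinant $\prod_{\omega\ne0}\hat k(\omega)$ on this space, and a change of variables gives \eqref{eq:mapk}. For the whitening filter, $w_f(\omega)=1/(n-1)$ at every $\omega\ne0$, and $w_f(0)=0$.
\end{IEEEproof}

\subsection{Analysis of the Global Minima}\label{sec:min}

We now ask whether $\Phi_f$ selects the true blur. In this section $d=2$, $\rho\equiv1$, $W=\{0,\dots,s\}^2$ with $s\ge1$, and $N>6s$. Let $D_1,D_2$ be the backward differences. We use the anisotropic total variation $J(u)=\|D_1u\|_1+\|D_2u\|_1$, and write $\|Du\|^2=\|D_1u\|^2+\|D_2u\|^2$. Distances between pixels are measured in the maximum norm.

A pixel $y$ is \emph{isolated for $D_i$} if $D_iu_0(y)\ne0$ and $D_iu_0$ vanishes at all other pixels within distance $3s$ of $y$. Such pixels occur on ordinary edges. A digital edge of small nonzero slope is a staircase, and each of its steps is isolated. Let
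\[
m=\sum_{i=1,2}\ \sum_{y\text{ isolated for }D_i}|D_iu_0(y)|,\qquad\beta=\frac m{J(u_0)}.
\]
We use two hypotheses. Neither involves the true blur.
\begin{enumerate}
\item[(H1)] $\beta>0$ and $\|u_0\|^2\ge73\,\beta^{-1}s^2\log n\;\|Du_0\|^2$.
\item[(H2)] For each $i$, pixels at which $D_iu_0$ has opposite signs are more than $s$ apart.
\end{enumerate}
For a binary shape, $\|u_0\|^2/\|Du_0\|^2$ is area divided by perimeter. Thus (H1) asks for features that are large compared with the window.

\begin{theorem}\label{the:min}
Let $u_0$ satisfy (H1). Let $k_0\in\Delta$ be arbitrary and $f=k_0*u_0$. Put
\[
\gamma=\min_{0<|z|_\infty\le2s}\frac{\|f-\tau_zf\|^2}{2\|f\|^2},\qquad\alpha=\tfrac14\min\{\beta/2,\gamma\}.
\]
Then $\alpha>0$, and every pair $(k,u)$ with $k\in\Delta$ and $k*u=f$ satisfies
\begin{equation}\label{eq:growth}
\Phi_f(k,u)-\Phi_f(k_0,u_0)\ \ge\ \alpha\,\min_z\|\tau_zk-k_0\|_1-\log\frac{J(u_0)}{J(f)}.
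\end{equation}
If (H2) also holds, then $J(f)=J(u_0)$. In that case $(k_0,u_0)$ is a global minimizer of $\Phi_f$, and the blur of every global minimizer is a shift of $k_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:min}.
\end{IEEEproof}

The blur may be asymmetric, have disconnected support, or have spectral zeros. If it is invertible, the image of a minimizer is the opposite shift of $u_0$. When (H2) fails, \eqref{eq:growth} bounds the error of any minimizer by the total variation lost in blurring.

\begin{corollary}\label{cor:local}
Assume (H1) and (H2), let $k_0\in\Delta$ be invertible, and let $f=k_0*u_0$. There are a neighborhood of $k_0$ in $\Delta$ and $\epsilon_0>0$ with the following property. If PAM starts in this neighborhood, with a schedule \eqref{eq:sched} such that $\lambda_0+\sum_t\lambda_t^3\le\epsilon_0$, then its iterates converge to $(k_0,u_0)$. If $k_0$ is positive on $W$, the same holds for the clipped version.
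\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{proof:local}.
\end{IEEEproof}

\subsection{Discussion}\label{sec:dis}

The same calculation describes AM. Let $\varphi\in\partial J(u)$ be the functional in the optimality condition of \eqref{eq:ustep}, and put $\sigma_0(\xi)=-\varphi(k^{-1}*\xi*u)/J(u)$. This is a subgradient of $\log J(k^{-1}*g)$ alone. Expanding the square shows that the AM blur step minimizes
\[
\sigma_0(k'-k)+\frac{\|(k'-k)*u\|^2}{2\lambda J(u)}
\]
over $k'\in\Delta$. At $k=\delta$ we have $\sigma_0(\tau_z\delta-\delta)=1-\varphi(\tau_zu)/J(u)\ge0$ for all $z$. So the no-blur solution solves the AM blur step for every image, in line with \cite{Benichoux,PF}.

Since $\hat k(0)=1$ on $\Delta$, the three estimators belong to one family. Putting all the weight on $\omega=0$ gives noise-free MAP$_{u,k}$. Uniform weights on $\omega\neq0$ give MAP$_k$. The power spectrum of the input gives the energy of unfiltered PAM.

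The implementation in \cite{PF} replaces the exact blur step by one gradient step. If the image step is exact, this gradient step is a rescaled Euclidean subgradient step on $\log J(k^{-1}*g)+\log\|k\|_2$, which is the normalized model of \cite{Jin}. The log-determinant belongs to the exact blur step, which is the one analyzed in the theorems of \cite{PF}.

\section{Examples}

\textbf{Discs.} Let $u_0$ be the indicator of $\{x\in\mathbf Z^2:|x|_2\le R\}$, with $R\in\mathbf Z+\frac12$ and $N\ge4R$. Counting from the top, row $j\ge0$ has half-length $\lfloor b_j\rfloor$, where $b_j^2=(j+\frac12)(2R-j-\frac12)$. The top row has length about $2\sqrt R$, so (H2) holds when $R$ is a large multiple of $s^2$. For $j\le R/4$, the gap $b_{j+1}-b_j$ is at least a constant times $\sqrt{R/(j+1)}$. Hence the ends of a constant times $R/s^2$ rows are isolated for $D_1$, and $\beta$ is at least a constant times $s^{-2}$. Theorem~\ref{the:min} therefore applies to every blur once $R\ge Cs^4\log n$, with $C$ an absolute constant. Adding more well-separated copies of the disc leaves the ratios in (H1) unchanged.

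\textbf{A shape on which MAP$_k$ fails.} Let $q=7s$, $R=jq$ with $j\ge2$, and $N=3R$. Let $u_0$ be the indicator of the trapezoid
\[
0\le x_2<R,\qquad0\le x_1<R+\lfloor x_2/q\rfloor.
\]
Then (H2) holds, and $J(u_0)=\|Du_0\|^2=4R+2(j-1)\le5R$. The slanted side has $j-1$ pixels that are isolated for $D_2$, so $\beta\ge1/(70s)$. Since $\|u_0\|^2\ge R^2$, (H1) holds once $R\ge Cs^3\log R$. Then $\Phi_f$ recovers every blur. The marginal likelihood with the same prior does not.

\begin{proposition}
Let $u_0$ be this trapezoid. Let $k_0\in\Delta$ be positive on $W$ with $k_0(0)\ge0.9$, and let $f=k_0*u_0$. Then $k_0$ is not a local minimizer of \eqref{eq:mapk} on $\Delta$.
\end{proposition}
\begin{IEEEproof}
We have $\|\delta-k_0\|_1\le1/5$, so the Neumann series gives $\|k_0^{-1}-\delta\|_1\le1/4$. Let $\xi=D_1D_2\delta$. It has sum zero, entries in $\{0,\pm1\}$, and $\xi(0)=1$. Thus $k_0-t\xi\in\Delta$ for small $t>0$. Along this path the second term of \eqref{eq:mapk} has derivative
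\[
-\tfrac n{n-1}\,(\xi*k_0^{-1})(0)\le-\tfrac34.
\]
The image has derivative $k_0^{-1}*D_1D_2u_0$. Since $\|D_1D_2u_0\|_1=2j+2\le3j$ and $J(v)\le4\|v\|_1$, the first term has one-sided derivative at most $15j/(4R)\le15/28$. The sum is negative.
\end{IEEEproof}

The data-dependent weights of unfiltered PAM can therefore do better than uniform weights. This gives a precise form to the warning in \cite{PF} that filtering may be harmful.

\section{Conclusions}

Delayed normalization adds a weighted log-determinant to the total variation cost. This term accounts exactly for the difference between PAM and AM, and with whitened data it is the Jacobian of the marginal likelihood. With unfiltered noise-free data it makes the true blur the global minimizer, up to a shift, for every blur in the window and every image that satisfies (H1) and (H2).

Some questions remain open. The energy is not convex, and from the no-blur start we prove only that the limit points are stationary. Our convergence results need a vanishing $\lambda$. We do not treat active clipping or free boundary conditions, and exact recovery is proved only for anisotropic total variation without noise.

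\appendices

\section{Proof of Theorem~\ref{the:step}}\label{proof:step}

Put $r=f-g$. Optimality of $u$ gives $\varphi\in\partial J(u)$ such that
\begin{equation}\label{eq:opt}
\ip r{k*v}=\lambda\varphi(v)\quad\text{for all }v.
\end{equation}
Taking $v=u$ gives $\ip rg=\lambda J(u)$. Hence
\begin{equation}\label{eq:cE}
c=1+\frac{\lambda J(u)}{\|g\|^2}>1,\qquad E_\lambda(k)=\tfrac12\|r\|^2+\ip rg=\tfrac12\big(\|f\|^2-\|g\|^2\big).
\end{equation}
Let $\sigma$ be the subgradient \eqref{eq:sub} built from this $\varphi$. Taking $v=k^{-1}*\xi*u$ in \eqref{eq:opt} gives the key identity
\begin{equation}\label{eq:key}
\sigma(\xi)=\frac{\ip g{\xi*u}}{\|g\|^2}-\frac{\ip r{\xi*u}}{\lambda J(u)}=-\frac{\ip{f-cg}{\xi*u}}{\lambda J(u)}.
\end{equation}

(a) Write $\kappa=ck'$ and $e=(k'-k)*u$. Then $\kappa*u-f=ce-(f-cg)$. By \eqref{eq:key},
\[
\tfrac12\|\kappa*u-f\|^2=\tfrac12\|f-cg\|^2+c\lambda J(u)\Big[\sigma(k'-k)+\frac{c\|e\|^2}{2\lambda J(u)}\Big].
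\]
As $\C$ is a cone, this proves (a).

(b) The image $c(g+e)$ is the projection of $f$ onto the closed convex cone $\{\xi*u:\xi\in\C\}$, which contains $cg$. Projections are nonexpansive, and $cg$ is the multiple of $g$ nearest to $f$. So $c\|e\|\le\|f-cg\|\le\|f-g\|$. The projection is characterized by
\begin{equation}\label{eq:kkt}
\ip{f-c(g+e)}{\xi*u}\le0\quad\text{for all }\xi\in\C,\ \text{with equality for }\xi=k'.
\end{equation}
Recall that $\ip fg=c\|g\|^2$. The choice $\xi=k$ gives $\ip eg\ge0$, so
\[
S:=\|g+e\|^2-\|g\|^2\ge\|e\|^2.
\]
The choice $\xi=k'$ gives $\ip fe=cS$. Using $u$ as a competitor in the definition of $E_\lambda(k')$,
\[
E_\lambda(k')\le E_\lambda(k)+\tfrac12S-\ip fe\le E_\lambda(k)-\tfrac12S.
\]
By \eqref{eq:cE}, this implies $\log E_\lambda(k')\le\log E_\lambda(k)-S/(\|f\|^2-\|g\|^2)$. On the other hand, Jensen's inequality gives
\[
L_g(k')-L_g(k)\le\tfrac12\log\sum_\omega w_g\frac{|\hat k'|^2}{|\hat k|^2}=\tfrac12\log\frac{\|g+e\|^2}{\|g\|^2}\le\frac S{2\|g\|^2}.
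\]
Add the two bounds. When $3\|g\|^2\ge\|f\|^2$, the coefficient of $S$ is nonpositive, and $S\ge\|e\|^2$ yields \eqref{eq:descent}. The arguments for (a) and (b) apply unchanged to $\R^W$.

(c) If $hk$ solves \eqref{eq:kstep} with $h>0$, then $hg$ is the multiple of $g$ nearest to $f$, so $h=c$. The kernel $ck$ solves \eqref{eq:kstep} exactly when \eqref{eq:kkt} holds with $e=0$. By \eqref{eq:key}, this means that $\sigma\ge0$ on $\C$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:conv}}\label{proof:conv}

We first prove a local statement, which is also used for Corollary~\ref{cor:local}.

\begin{lemma}\label{lem}
Suppose that $\xi*f$ is nonconstant for every nonzero $\xi\in\R^W$. Let $\mathcal O$ be a relatively open set of invertible kernels in $\Delta$. Let $A<B$, and suppose that $\Omega=\{k\in\mathcal O:\Phi_f(k)\le B\}$ is compact. Then there is $\epsilon_0>0$ with the following property. If $k^0\in\mathcal O$, $\Phi_f(k^0)\le A$, and the schedule satisfies \eqref{eq:sched} and $\lambda_0+\sum_t\lambda_t^3\le\epsilon_0$, then all $k^t$ lie in $\Omega$, the values $\Phi_f(k^t)$ converge, and every limit point is stationary.
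\end{lemma}

\begin{IEEEproof}
Fix a compact neighborhood $\mathcal K$ of $\Omega$ in $\R^W$ that consists of invertible kernels. Below, $a$ and $C$ denote positive constants that may change from line to line. They do not depend on the iterate or on $\lambda$, which is always taken small enough.

\emph{Step 1: a smoothed energy.} There is $\Lambda$ such that $J(k^{-1}*v)\le\Lambda\|v\|$ for all $k\in\mathcal K$ and all $v$. Hence the convex set
\[
Z_k=\{z:\ip zv\le J(k^{-1}*v)\text{ for all }v\}
\]
lies in the ball of radius $\Lambda$. Put $F_\lambda=E_\lambda/\lambda$ and $F_0(k)=J(k^{-1}*f)$. Convex duality gives
\[
F_\lambda(k)=\max_{z\in Z_k}\ \ip zf-\tfrac\lambda2\|z\|^2\qquad(\lambda\ge0).
\]
So $F_\lambda(k)$ is $\Lambda^2/2$-Lipschitz in $\lambda$. Also, $F_0$ is bounded above and away from zero on $\mathcal K$. Define $\Psi_\lambda=\log F_\lambda+L_f$. Then $\Psi_0=\Phi_f$, and on $\mathcal K$
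\begin{equation}\label{eq:lip}
|\Psi_\lambda-\Psi_{\lambda'}|\le C|\lambda-\lambda'|.
\end{equation}
Rescaling the image gives $F_\lambda(k/h)=hF_{\lambda h}(k)$ for $h>0$. Since $L_f(k/h)=L_f(k)-\log h$, we obtain
\begin{equation}\label{eq:scale}
\Psi_\lambda(k/h)=\Psi_{\lambda h}(k).
\end{equation}

\emph{Step 2: one iteration.} Let $k\in\Omega$, and use the notation of Theorem~\ref{the:step}. By \eqref{eq:opt}, $(f-g)/\lambda\in Z_k$, so $\|f-g\|\le\Lambda\lambda$. Consequently
\begin{equation}\label{eq:near}
\|u-k^{-1}*f\|\le C\lambda,\qquad\|w_g-w_f\|_1\le C\lambda,\qquad\|e\|\le C\lambda.
\end{equation}
In particular, $J(u)\ge a$ and $c\le C$. By the hypothesis on $f$ and compactness, $\|\xi*k^{-1}*f\|\ge a\|\xi\|_1$ for all $\xi\in\R^W$. By \eqref{eq:near}, the same bound holds with $u$ in place of $k^{-1}*f$. Thus, with $h=\|k'\|_1$ and $k^+=k'/h$,
\begin{equation}\label{eq:len}
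\|k'-k\|_1+|h-1|+\|k^+-k\|_1\le C\|e\|\le C\lambda.
\end{equation}
It follows that $k',k^+\in\mathcal K$ and $k^+\in\mathcal O$.

By \eqref{eq:cE}, $\|f\|^2-\|g\|^2=2\lambda F_\lambda(k)\le C\lambda$. So the coefficient of $\|e\|^2$ subtracted in \eqref{eq:descent} is at least $a/\lambda$. Replacing $L_g$ by $L_f$ on both sides of \eqref{eq:descent} costs at most
\[
\|w_g-w_f\|_1\max_\omega\big|\log|\hat k'(\omega)/\hat k(\omega)|\big|\le C\lambda\|e\|.
\]
By \eqref{eq:scale}, \eqref{eq:lip} and \eqref{eq:len}, we have $\Psi_\lambda(k^+)\le\Psi_\lambda(k')+C\lambda\|e\|$. Altogether,
\[
\Psi_\lambda(k^+)\le\Psi_\lambda(k)-a\frac{\|e\|^2}\lambda+C\lambda\|e\|.
\]
Young's inequality bounds the last term by $a\|e\|^2/(2\lambda)+C\lambda^3$. With \eqref{eq:lip} we conclude that, whenever $k^t\in\Omega$,
\begin{equation}\label{eq:lyap}
\Psi_{\lambda_{t+1}}(k^{t+1})\le\Psi_{\lambda_t}(k^t)-a\frac{\|e_t\|^2}{\lambda_t}+C\lambda_t^3+C(\lambda_t-\lambda_{t+1}).
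\end{equation}

\emph{Step 3: summation.} If $k^0,\dots,k^t\in\Omega$, then \eqref{eq:lyap} and \eqref{eq:lip} give $\Phi_f(k^{t+1})\le A+C\epsilon_0$. This is at most $B$ for small $\epsilon_0$. By induction, all iterates lie in $\Omega$. The sequence $\Psi_{\lambda_t}(k^t)$ is bounded, and it decreases up to summable errors. So it converges, $\Phi_f(k^t)$ has the same limit, and
\begin{equation}\label{eq:sum}
\sum_t\|e_t\|^2/\lambda_t<\infty.
\end{equation}

\emph{Step 4: limit points.} By \eqref{eq:key} and \eqref{eq:kkt}, the subgradient at iteration $t$ satisfies
\[
\sigma_t(\xi)\ge-C\|\xi\|_1\,\|e_t\|/\lambda_t\qquad(\xi\in\C).
\]
Suppose that $k^t\to k^*$ and $\|e_t\|/\lambda_t\to0$ along a subsequence. Along it, $g_t\to f$ and $u_t\to(k^*)^{-1}*f$. The functionals $\varphi_t$ are bounded, and $\partial J$ has a closed graph. By \eqref{eq:sub}, a further subsequence of $\sigma_t$ converges to a subgradient of $\Phi_f$ at $k^*$ that is nonnegative on $\C$. So $k^*$ is stationary.

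Now suppose that a limit point $k^*$ is not stationary. Then there are $a,r>0$ such that $\|e_t\|\ge a\lambda_t$ for all large $t$ with $\|k^t-k^*\|_1\le2r$. By \eqref{eq:sum}, the sum of $\lambda_t$ over these $t$ is finite. By \eqref{eq:len}, the steps that start in this ball have finite total length. The iterates come within $r$ of $k^*$ infinitely often, so eventually they never leave the ball. Then $\sum_t\lambda_t<\infty$, which contradicts \eqref{eq:sched}.
\end{IEEEproof}

We now prove the theorem. If $\xi\in\R^W$ and $\xi*f$ is constant, then $\hat\xi(\omega)=0$ for all $\omega\ne0$. So $\xi$ is constant on $G$, and it is zero because $W\ne G$. This is the hypothesis of the lemma on $f$.

Let $\mathcal O$ be the set of all invertible kernels in $\Delta$. We claim that every sublevel set of $\Phi_f$ in $\mathcal O$ is compact. Let $k_j\in\mathcal O$ converge to a kernel $k^*$ that is not invertible, and put $m_j=\min_\omega|\hat k_j(\omega)|\to0$. Since $J(v)\ge a|\hat v(\omega)|$ for $\omega\ne0$, we have $J(k_j^{-1}*f)\ge a/m_j$. The kernel $k^*$ is not constant on $G$, so $\hat k^*(\omega^*)\ne0$ for some $\omega^*\ne0$. Therefore $L_f(k_j)\ge(1-w_f(\omega^*))\log m_j-C$, and
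\[
\Phi_f(k_j)\ge w_f(\omega^*)\log(1/m_j)-C\to\infty.
\]
This proves the claim.

The last assertion of the theorem is now Lemma~\ref{lem} with $A=\Phi_f(k^0)$ and $B=A+1$. For the alternative, suppose that (ii) fails. Then $\Phi_f(k^t)\le A$ for some $A$ and infinitely many $t$. Since $\lambda_t+\sum_{i\ge t}\lambda_i^3\to0$, the lemma applies from a sufficiently large such $t$. This gives (i).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:min}}\label{proof:min}

The idea is as follows. Near the isolated pixels, a competitor with nearly minimal total variation exhibits $k_0$ as a further blur of $k$. This forces $|\hat k|\ge|\hat k_0|$ up to an error, and (H1) makes the error cheaper than the excess total variation.

Write $w=w_f$ and $|\hat D|^2=|1-e^{-i\omega_1}|^2+|1-e^{-i\omega_2}|^2$. For an integer vector $z$ with $|z|_\infty\le l$,
\begin{equation}\label{eq:cos}
1-\cos(z\cdot\omega)=\tfrac12|1-e^{-iz\cdot\omega}|^2\le l^2|\hat D|^2.
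\end{equation}
Since $1-|\hat k_0|^2=\sum_{z,z'}k_0(z)k_0(z')\big(1-\cos((z-z')\cdot\omega)\big)$, we get $\|f\|^2\ge\|u_0\|^2-s^2\|Du_0\|^2$. As $\beta\le1$ and $n\ge49$, (H1) implies
\begin{equation}\label{eq:H}
\|f\|^2\ge72\,\beta^{-1}s^2\log n\;\|Du_0\|^2.
\end{equation}

If $y$ is isolated for $D_i$, then
\begin{equation}\label{eq:iso}
D_if(y+z)=D_iu_0(y)\,k_0(z)\qquad\text{for }z\in[-2s,3s]^2.
\end{equation}
Given $z'$ with $0<|z'|_\infty\le2s$, choose $z\in\operatorname{supp}k_0$ that maximizes $z\cdot z'$. Then $D_if(y+z)\ne0$ and $D_if(y+z+z')=0$. So $f\ne\tau_{z'}f$, which shows that $\gamma>0$ and $\alpha>0$.

Now let $k\in\Delta$ and $k*u=f$. Define
\[
X=\frac{J(u)}{J(f)}-1\ge0,\qquad\epsilon=\min\{1,X/\beta\}.
\]

\emph{Step 1: $k_0$ is nearly a blurred copy of $k$.} The functions $\chi_i=k*|D_iu|-|D_if|$ are nonnegative, and $\|\chi_1\|_1+\|\chi_2\|_1=XJ(f)$. For $y$ isolated for $D_i$, put $a_{i,y}(z)=|D_iu(y+z)|$ on $[-s,s]^2$, and $a_{i,y}=0$ elsewhere. For $z\in W$, the convolutions $(k*a_{i,y})(z)$ and $(k*|D_iu|)(y+z)$ coincide. So \eqref{eq:iso} gives
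\[
k*a_{i,y}\ge|D_iu_0(y)|\,k_0.
\]
The function $k*a_{i,y}$ is supported in $[-s,2s]^2$. On that box it is at most $(k*|D_iu|)(y+z)=|D_iu_0(y)|k_0(z)+\chi_i(y+z)$. Summing over the box,
\[
\|a_{i,y}\|_1\le|D_iu_0(y)|+\sum_{z\in[-s,2s]^2}\chi_i(y+z).
\]
For fixed $i$, the boxes $y+[-s,2s]^2$ are disjoint. Hence $\nu=m^{-1}\sum_{i,y}a_{i,y}$ satisfies
\[
k*\nu\ge k_0,\qquad1\le\|\nu\|_1\le1+XJ(f)/m\le1+X/\beta.
\]
Put $\mu=\nu/\|\nu\|_1$, a probability vector on $[-s,s]^2$. The probability vectors $k*\mu$ and $k_0$ satisfy $k*\mu\ge k_0/\|\nu\|_1$. Therefore
\begin{equation}\label{eq:mu}
\|k*\mu-k_0\|_1\le2\big(1-1/\|\nu\|_1\big)\le2\epsilon.
\end{equation}

\emph{Step 2: a bound at each frequency.} Let $\zeta$ be the autocorrelation of $k_0$ minus that of $k*\mu$. It is supported in $[-3s,3s]^2$ and has sum zero. By \eqref{eq:mu}, $\|\zeta\|_1\le4\epsilon$, so its negative part has mass at most $2\epsilon$. By \eqref{eq:cos},
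\[
|\hat k_0|^2-|\hat k|^2|\hat\mu|^2=-\sum_z\zeta(z)\big(1-\cos(z\cdot\omega)\big)\le18s^2\epsilon|\hat D|^2.
\]
At a frequency with $\hat f\ne0$, put
\[
\theta=\frac{|\hat k|^2}{|\hat k_0|^2}=\frac{|\hat u_0|^2}{|\hat u|^2},\qquad b=|\hat\mu|^2\le1,\qquad\eta=\frac{18s^2\epsilon|\hat D|^2}{|\hat k_0|^2}.
\]
Then $1-\theta b\le\eta$. We claim that
\begin{equation}\label{eq:point}
\log\theta\ge(1-b)-\eta\big(2+\log(1+1/\theta)\big).
\end{equation}
If $\theta\ge1$, then $1-b\le1-1/\theta+\eta/\theta\le\log\theta+\eta$. If $\theta<1$, then both $1-b$ and $1-\theta$ are at most $1-\theta b\le\eta$. The inequality $\theta\log(1/\theta)\le1-\theta$ then gives
\[
\log(1/\theta)\le(1-\theta)\big(1+\log(1/\theta)\big)\le\eta\big(1+\log(1/\theta)\big).
\]
In both cases \eqref{eq:point} follows.

\emph{Step 3: summing with the weights.} The weight $w$ contains the factor $|\hat k_0|^2$, which cancels the denominator of $\eta$. This is why small values of $\hat k_0$ do no harm. Precisely,
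\[
w\eta=18s^2\epsilon\,\frac{\|Du_0\|^2}{\|f\|^2}\,\pi,\qquad\pi=\frac{|\hat D|^2|\hat u_0|^2}{n\|Du_0\|^2},
\]
and $\pi$ is a probability vector over all frequencies. Set $1/\theta=0$ where $\hat f=0$. Then
\[
\sum_\omega\frac\pi\theta\le\frac{\|Du\|^2}{\|Du_0\|^2}\le2n(1+X)^2,
\]
because $\|Du\|\le J(u)\le(1+X)J(u_0)\le(1+X)\sqrt{2n}\,\|Du_0\|$. By Jensen's inequality and $n\ge49$,
\[
\sum_\omega\pi\big(2+\log(1+1/\theta)\big)\le2+\log(3n)+2\log(1+X)\le2\log n+2\log(1+X).
\]
Next, $\epsilon\le1/\beta$, and
\begin{equation}\label{eq:eps}
\beta\epsilon\le\min\{1,X\}\le\frac{\log(1+X)}{\log2}.
\end{equation}
Hence
\[
\epsilon\big(2\log n+2\log(1+X)\big)\le\Big(\frac{2\log n}{\log2}+2\Big)\frac{\log(1+X)}\beta\le4\log n\,\frac{\log(1+X)}\beta.
\]
Together with \eqref{eq:H}, these bounds give $\sum w\eta\,(2+\log(1+1/\theta))\le\log(1+X)$. Multiplying \eqref{eq:point} by $w$ and summing, we obtain
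\[
2\big(L_f(k)-L_f(k_0)\big)\ge\sum_\omega w\,(1-|\hat\mu|^2)-\log(1+X).
\]
Since $\log J(u)=\log J(f)+\log(1+X)$, it follows that
\begin{equation}\label{eq:gap}
\Phi_f(k,u)-\Phi_f(k_0,u_0)+\log\frac{J(u_0)}{J(f)}\ge\tfrac12\log(1+X)+\tfrac12\sum_\omega w\,(1-|\hat\mu|^2).
\end{equation}

\emph{Step 4: distance to the true blur.} Let $z^*$ be a point where $\mu$ is largest. By Parseval's identity,
\[
\sum_\omega w\,(1-|\hat\mu|^2)=\sum_{z,z'}\mu(z)\mu(z')\frac{\|f-\tau_{z-z'}f\|^2}{2\|f\|^2}\ge\gamma\Big(1-\sum_z\mu(z)^2\Big)\ge\gamma\big(1-\mu(z^*)\big).
\]
By \eqref{eq:eps}, $\log(1+X)\ge\beta\epsilon/2$. So the right side of \eqref{eq:gap} is at least $2\alpha\,(\epsilon+1-\mu(z^*))$. By \eqref{eq:mu},
\[
\|\tau_{z^*}k-k_0\|_1\le\|\tau_{z^*}\delta-\mu\|_1+2\epsilon=2\big(\epsilon+1-\mu(z^*)\big).
\]
This proves \eqref{eq:growth}.

Finally, under (H2) the positive and negative parts of $D_iu_0$ still have disjoint supports after convolution with $k_0$. Thus $J(f)=J(u_0)$, and the statements about minimizers follow from \eqref{eq:growth}.\hfill$\blacksquare$

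\section{Proof of Corollary~\ref{cor:local}}\label{proof:local}

Suppose that $\xi\in\R^W$ and $\xi*f$ is constant. Since $k_0$ is invertible, $\xi*D_iu_0=0$ for both $i$. At an isolated pixel $y$, this reads $D_iu_0(y)\xi=0$ on $W$, so $\xi=0$. Thus $f$ satisfies the hypothesis of Lemma~\ref{lem}.

No nontrivial shift fixes $k_0$. So there is $r>0$ such that the kernels in $\mathcal O=\{k\in\Delta:\|k-k_0\|_1<r\}$ are invertible and, by Theorem~\ref{the:min}, satisfy
\begin{equation}\label{eq:sharp}
\Phi_f(k)\ge\Phi_f(k_0)+\alpha\|k-k_0\|_1.
\end{equation}

We show that $k_0$ is the only stationary point in $\mathcal O$ when $r$ is small, by the standard argument for sharp weakly convex functions \cite{Davis}. Let $k\in\mathcal O$ be stationary, with $\varphi$ and $\sigma$ as in \eqref{eq:sub}. Define
\[
\psi(\xi)=\log\varphi(\xi^{-1}*f)+L_f(\xi).
\]
For small $r$, the quantity $\varphi(\xi^{-1}*f)$ is bounded away from zero on $\mathcal O$, and $\psi$ has second derivatives bounded uniformly in $k$ and $\varphi$. Moreover, $\psi\le\Phi_f$, with equality at $k$, and $\sigma$ is the derivative of $\psi$ at $k$. Since $\sigma(k_0-k)\ge0$,
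\[
\Phi_f(k_0)\ge\psi(k_0)\ge\Phi_f(k)-C\|k-k_0\|_1^2.
\]
With \eqref{eq:sharp}, this forces $k=k_0$ as soon as $r<\alpha/C$.

Take $A=\Phi_f(k_0)+\alpha r/4$ and $B=\Phi_f(k_0)+\alpha r/2$. By \eqref{eq:sharp}, the set $\Omega$ of Lemma~\ref{lem} lies within distance $r/2$ of $k_0$, so it is compact. The set $\{k\in\mathcal O:\Phi_f(k)<A\}$ is a neighborhood of $k_0$ in $\Delta$. From any start in it, the lemma gives $k^t\to k_0$. Then \eqref{eq:near} gives $u_t\to u_0$.

If $k_0$ is positive on $W$, reduce $r$ so that the entries of all kernels in $\mathcal O$ are bounded away from zero. The bound $\|e\|\le\|f-g\|$ holds for the unconstrained blur step as well, and therefore so does $\|k'-k\|_1\le C\lambda$. For small $\epsilon_0$ the unconstrained solution is thus positive at every iteration, and the clipped version generates the same sequence.\hfill$\blacksquare$

\begin{thebibliography}{99}

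\bibitem{PF} D. Perrone and P. Favaro, ``A clearer picture of blind deconvolution,'' arXiv:1412.0251, 2014.

\bibitem{PFconf} D. Perrone and P. Favaro, ``Total variation blind deconvolution: The devil is in the details,'' in \emph{Proc. CVPR}, 2014.

\bibitem{Levin} A. Levin, Y. Weiss, F. Durand, and W. T. Freeman, ``Understanding blind deconvolution algorithms,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 33, no. 12, 2011.

\bibitem{Benichoux} A. Benichoux, E. Vincent, and R. Gribonval, ``A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors,'' in \emph{Proc. ICASSP}, 2013.

\bibitem{Chan} T. F. Chan and C.-K. Wong, ``Total variation blind deconvolution,'' \emph{IEEE Trans. Image Process.}, vol. 7, no. 3, 1998.

\bibitem{Fergus} R. Fergus, B. Singh, A. Hertzmann, S. T. Roweis, and W. T. Freeman, ``Removing camera shake from a single photograph,'' \emph{ACM Trans. Graph.}, vol. 25, no. 3, 2006.

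\bibitem{Wipf} D. Wipf and H. Zhang, ``Revisiting Bayesian blind deconvolution,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.

\bibitem{Jin} M. Jin, S. Roth, and P. Favaro, ``Normalized blind deconvolution,'' in \emph{Proc. ECCV}, 2018.

\bibitem{Zhang} Y. Zhang, Y. Lau, H.-W. Kuo, S. Cheung, A. Pasupathy, and J. Wright, ``On the global geometry of sphere-constrained sparse blind deconvolution,'' in \emph{Proc. CVPR}, 2017; arXiv:1901.01913.

\bibitem{Kuo} H.-W. Kuo, Y. Zhang, Y. Lau, and J. Wright, ``Geometry and symmetry in short-and-sparse deconvolution,'' \emph{SIAM J. Math. Data Sci.}, vol. 2, no. 1, 2020.

\bibitem{Donoho} D. Donoho, ``On minimum entropy deconvolution,'' in \emph{Applied Time Series Analysis II}. Academic Press, 1981.

\bibitem{Krishnan} D. Krishnan, T. Tay, and R. Fergus, ``Blind deconvolution using a normalized sparsity measure,'' in \emph{Proc. CVPR}, 2011.

\bibitem{Bell} A. J. Bell and T. J. Sejnowski, ``An information-maximization approach to blind separation and blind deconvolution,'' \emph{Neural Comput.}, vol. 7, no. 6, 1995.

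\bibitem{Amari} S. Amari, S. C. Douglas, A. Cichocki, and H. H. Yang, ``Multichannel blind deconvolution and equalization using the natural gradient,'' in \emph{Proc. IEEE SPAWC}, 1997.

\bibitem{Dworaczyk} J. T. Dworaczyk and M. I. Espa\~nol, ``Marginalization-based regularization for separable nonlinear least squares problems with applications to semi-blind deblurring,'' arXiv:2611.04846, 2026.

\bibitem{Davis} D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, ``Subgradient methods for sharp weakly convex functions,'' \emph{J. Optim. Theory Appl.}, vol. 179, 2018.

\end{thebibliography}

\end{document}
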